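# Whom to sample: Constant-factor followee selection from a few random users under undirected independent cascades

Claude

*Autonomous unpublished manuscript*

**Keywords:** Followee selection; Outbreak detection; Sampling; Independent cascade; Percolation

**Abstract.** A third party that monitors an online social network can follow only $B$ users and can query only a small part of the population. A natural remedy is to sample users and choose the followees among them. How much does this lose? We answer this question up to a constant factor for the *miss rate*, the probability that a cascade reaches no followee. We assume independent cascades on an arbitrary undirected network, with users sampled from the distribution of cascade sources. If some $B$ users have miss rate at most $\delta\le 1/2$, then with high probability a sample of $O(B\delta^{-1}\log(1/\delta))$ users contains $B$ users with miss rate $O(\delta)$. They can be identified from equally many past cascades, without seeing any edge. The number of queries is independent of the network size and, for small $\delta$ and $B\ge2$, optimal up to the logarithm. The constant factor that we prove is very large, and the selection takes time exponential in $B$. For general source distributions, we also show that no algorithm polynomial in the input length achieves a constant factor unless P = NP.

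## 1. Introduction

On an online social network (OSN), a reader learns of a story when someone she follows takes part in it. Suppose Alice wants to miss as few stories as possible but may follow only $B$ accounts. If she owned the OSN's data, she would face a sensor placement problem [2]. As a third party, she must also pay one query for every account that she inspects.

Zhao, Lui, Towsley and Guan [1] posed this problem and proposed a two-step framework: sample users, then choose followees from the sample. Their randomized greedy algorithm obtains a fraction $1-e^{-\lambda}$ of the optimal reward, where $\lambda$ is guaranteed to be at least the fraction of users sampled in each round. This guarantee tends to zero when the network grows and the sample does not. Yet their experiments find that small samples do well, which they explain through the way cascades spread. This leaves a basic question open: can a sample whose size is independent of the network compete with the best $B$ users of the entire network?

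Such a sample will typically contain none of the optimal users, so each of them needs a substitute. In metric clustering, the nearest sampled point serves, at the loss of a factor of two. A cascade, however, can reach the followees along many routes, and the losses on different routes multiply. The budget leaves no spare followees to repair the damage.

In this work, we answer the question positively for the independent cascade (IC) model on undirected networks, with the miss rate as the objective. The main result (Theorem 1) is a statement about bond percolation on an arbitrary finite graph:

> There is an absolute constant $C$ such that, for any node set $O$ and any distribution $\mu$ on a node set $X$, some $T\subseteq X$ with $|T|\le|O|$ satisfies
> $$\sum_{x\in X}\mu(x)\,P(x\nleftrightarrow T)\le C\sum_{x\in X}\mu(x)\,P(x\nleftrightarrow O).$$

Consequently, if the optimal miss rate is at most $\delta$, then querying $O(B\delta^{-1}\log(1/\delta))$ users drawn from the source distribution is enough to find $B$ followees with miss rate $O(\delta)$ (Theorem 2). Neither the number of queries nor the constant-factor loss can be substantially avoided (Theorem 3). The selection step is an exhaustive search, and Theorem 4 gives a computational obstacle to removing it.

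The proof first frees part of the budget by removing optimal followees that are cheap to give up. It then replaces each remaining followee by a *random* member of $X$. This is usually a nearby member, but occasionally a more distant one, whose gain cancels the loss that would otherwise multiply. The freed budget pays for the damage that remains.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the framework and three motivating examples. We prove the main theorem in Section 5, study query and computational costs in Section 6, and conclude in Section 7.

## 2. Related work

Outbreak detection [2] and influence maximization [3] are submodular maximization problems. With complete data, the greedy algorithm obtains a fraction $1-1/e$ of the optimal coverage, which is best possible on directed networks unless P = NP [4]. On undirected networks, Khanna and Lucier [5] showed that greedy does better by a small constant, and Schoenebeck and Tao [6] proved hardness of approximation within some constant. Such ratios allow a constant miss rate even when the optimum misses almost nothing. Stochastic greedy [7] nearly attains $1-1/e$ by sampling, but still inspects a linear number of users.

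Several works avoid complete data. Christakis and Fowler [8] monitor friends of random users, and Akbarpour et al. [9] compare random seeding with optimal seeding when extra seeds are allowed. Closest in aim are Eckles et al. [10], who obtain the ratio $1-1/e$, up to an additive error, from a small number of observed spreads. Each of their observations reveals all adopters in the network. We observe only the sampled users, keep the budget exact, and approximate the miss rate multiplicatively.

For metric $k$-median, small samples contain good centres by the triangle inequality [11,12]. Ceccarello et al. [13] cluster graphs with independently failing edges, but score each node by its connection to one assigned centre. In our problem a connection to *any* followee counts, and the metric argument fails (Section 4.2).

Our analysis uses the conditional correlation inequality of van den Berg, Häggström and Kahn [14] and the inequality conjectured by Kozma and Nitzan [15]. The latter was proved in 2026 by an AI system and formalized in Lean [16]; see the preprints [17,18] for written proofs. Lemma 2 combines farthest-first traversal [19] with the deletion order used for source location [20]. Theorem 2 uses sample compression [21]. Theorem 4 is inspired by the hardness of weighted source location [22] and uses a standard representation of directed cuts by undirected ones [23].

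## 3. Problem definition

We first introduce the notation, which is summarized in Appendix A. We then state the problem and the two cited inequalities.

### 3.1. Terminology and notations

The network is a finite undirected graph $G=(V,E)$ with $n$ nodes. Each edge is *live* independently, with its own probability. Let $C(x)$ be the set of nodes joined to $x$ by live paths. A *cascade* is the set $C(x)$, where the *source* $x$ is drawn from a distribution $\mu$ independently of the edges. This is the IC model [3] with symmetric activation probabilities.

We write $x\leftrightarrow A$ if $C(x)$ meets $A$, and $x\nleftrightarrow A$ otherwise. We abbreviate $A\cup\{a\}$ and $A\setminus\{a\}$ to $A+a$ and $A-a$. Define
$$u(x,A)=P(x\nleftrightarrow A),\qquad p(a\mid x,A)=P(x\leftrightarrow a\mid x\nleftrightarrow A),\qquad d(x,y)=P(x\nleftrightarrow y).$$
Splitting according to whether $y\in C(x)$ gives
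$$u(x,A)\le u(x,A+y)+u(y,A).\tag{1}$$
In particular, $d$ satisfies the triangle inequality.

### 3.2. Followee selection by a third party

The *miss rate* of a set $S$ is
$$\Phi(S)=\sum_x\mu(x)\,u(x,S).$$
For uniform $\mu$, the quantity $n(1-\Phi(S))$ is also the influence of the seed set $S$.

**Definition 1** (*Third-party followee selection*). A history of independent cascades has been recorded. We may draw users from $\mu$ and query users, and a query returns the recorded cascades that the user joined. We are given a budget $B$ and a number $0<\delta\le1/2$ such that some $B$ users have miss rate at most $\delta$. The task is to find at most $B$ users with a small miss rate, without knowing $G$.

### 3.3. Two correlation inequalities

In this subsection and in Section 5, all edge probabilities are below one, so that $u(x,A)>0$ exactly when $x\notin A$. The proof of Theorem 1 removes this assumption. "Increasing" and "decreasing" are meant weakly.

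**Fact 1** [14]. *Let $x\notin A$. Conditioned on $x\nleftrightarrow A$, any two increasing functions of $C(x)$ are non-negatively correlated.*

**Fact 2** [17, Theorem 1]. *For every increasing function $F$ of node sets, node $x$ and non-empty set $A$, some $a\in A$ satisfies $\mathbb E[F(C(x));x\leftrightarrow A]\ge\mathbb E[F(C(a));x\leftrightarrow A]$.*

Taking $F=-f$, we obtain, for every decreasing $f\ge0$,
$$\mathbb E[f(C(x));x\leftrightarrow A]\le\max_{a\in A}\mathbb E f(C(a)).\tag{2}$$

**Lemma 1** (*Basic inequalities*).

- (a) For $x\notin A$, the probability $p(a\mid x,A)$ is decreasing in $A$.
- (b) For $x\notin A$, we have $u(x,A\cup A')\ge u(x,A)\prod_{a\in A'}(1-p(a\mid x,A))$.
- (c) For $z\notin A$ and $x\in A\setminus\Gamma$, we have $P(z\nleftrightarrow A'\mid z\nleftrightarrow A,\ x\nleftrightarrow\Gamma)\le P(z\nleftrightarrow A'\mid z\nleftrightarrow A)$.
- (d) For every node $a$ and set $R$, we have $\sum_{x\in R}p(a\mid x,R-x)\le1$.

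**Proof.** Avoiding additional nodes is a decreasing event, so Fact 1 gives (a). Adding the nodes of $A'$ one at a time gives (b).

For (c), given $C(z)=W$, the edges of $G-W$ keep their original law. The conditional probability of $x\nleftrightarrow\Gamma$ is therefore increasing in $W$, and Fact 1 applies.

Part (d) is due to Kozma and Nitzan [15, Lemma 2]. It also follows from (2), applied to the node $a$ and the set $R$ with
$$f(W)=\sum_{x\in R}\frac{\mathbf 1\{W\cap(R-x)=\emptyset\}}{u(x,R-x)},$$
because $\mathbb Ef(C(x))=1$ for every $x\in R$. □

## 4. A randomized framework and motivating examples

### 4.1. The framework

We use the two steps of [1], with an exact selection in the second step.

**Algorithm 1.** Let $N=\lceil200B\delta^{-1}\ln(2/\delta)\rceil$, and use a history of $N$ cascades.

- **Step 1:** Draw $N$ users independently from $\mu$ and query them.
- **Step 2:** Return a set of at most $B$ sampled users that misses the fewest recorded cascades.

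### 4.2. Three examples

The first two examples, in which $\mu$ is uniform, show that both assumptions on the cascades are needed.

*Directed edges.* Every user passes every story to one hub, which passes nothing on. The hub misses nothing, whereas any $B$ other users miss almost everything as $n\to\infty$.

*Dependent edges.* There are $B$ hubs. In each cascade, every other user has an undirected live edge to exactly one uniformly random hub. The hubs miss nothing, whereas any $B$ other users have miss rate $(1-1/B)^B-o(1)$.

The third example satisfies both assumptions and shows why nearest substitutes do not suffice.

*Multiplying losses.* A source $x$ is joined to followees $o_1,\dots,o_B$ by edges that fail with probability $\epsilon$. Each $o_i$ has a pendant neighbour $z_i$, whose edge fails with probability $\epsilon/2$. Replacing each $o_i$ by its nearest node $z_i$ raises the miss probability of $x$ from $\epsilon^B$ to $(3\epsilon/2-\epsilon^2/2)^B$.

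## 5. Analysing the framework on an arbitrary undirected network

Throughout this section, $X$ is a set of *candidates* and $\mu$ is a distribution on $X$. We develop two tools and then use them to replace an arbitrary followee set by candidates.

### 5.1. Covering the candidates by a separated set

**Lemma 2** (*Separated cover*). *Let $Y$ be a random node set, independent of the edges, and put $\bar u(x,A)=\mathbb E\,u(x,Y\cup A)$. For every $X'\subseteq V$ and $\sigma:X'\to(0,\infty)$, there is a deterministic set $R\subseteq X'$ with*
$$\bar u(x,R)\le16\sigma(x)\quad(x\in X'),\qquad\bar u(x,R-x)>\sigma(x)\quad(x\in R).$$

**Proof.** The function $f_0(W)=P(Y\cap W=\emptyset)$ is decreasing, and $\bar u(x,A)=\mathbb E[f_0(C(x));x\nleftrightarrow A]$. Applying (2) to $f_0(W)\mathbf 1\{W\cap T=\emptyset\}$ gives
$$\bar u(x,T)\le\bar u(x,A)+\max_{a\in A}\bar u(a,T),\tag{3}$$
where an empty maximum is zero.

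We first treat one scale. Given disjoint sets $H,\Gamma$ and $\epsilon>0$, we find $H'\subseteq H$ such that $T=\Gamma\cup H'$ satisfies
$$\bar u(h,T)\le4\epsilon\quad(h\in H),\qquad\bar u(h,T-h)>\epsilon\quad(h\in H').\tag{4}$$
Start from $\Gamma_0=\Gamma$. While $t_i=\max_{h\in H}\bar u(h,\Gamma_{i-1})$ exceeds $2\epsilon$, choose a maximizer $h_i$ and put $\Gamma_i=\Gamma_{i-1}+h_i$. This produces $h_1,\dots,h_k$. Then, for $i=k,\dots,1$, let $A_i$ consist of $\Gamma_{i-1}$ and the kept nodes $h_j$ with $j>i$. Keep $h_i$ if $\bar u(h_i,A_i)>\epsilon$, and delete it otherwise. Let $H'$ be the set of kept nodes. Since $T-h_i\subseteq A_i$, the second part of (4) holds.

Put $m=\max_i\bar u(h_i,T)$. For a deleted node $h_i$, consider
$$f(W)=f_0(W)\Big(\mathbf 1\{W\cap T=\emptyset\}+\frac m{t_i}\mathbf 1\{W\cap\Gamma_{i-1}=\emptyset\}\Big).$$
For $a\in\Gamma_{i-1}$, we have $\mathbb Ef(C(a))=\bar u(a,T)\le m$. For a kept node $a=h_j$ with $j>i$, we have $\mathbb Ef(C(a))=(m/t_i)\bar u(a,\Gamma_{i-1})\le m$. Thus (2), applied to $h_i$ and $A_i$, yields
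$$\bar u(h_i,T)-\epsilon+\frac m{t_i}(t_i-\epsilon)\le m.$$
Hence $\bar u(h_i,T)\le\epsilon+m/2$ for every $i$, and so $m\le2\epsilon$. Now (3) with $A=\Gamma_k$ gives the first part of (4).

For general $\sigma$, let $H_j=\{x:2^{-j-1}<\sigma(x)\le2^{-j}\}$. Start with the set $X'$ and process the non-empty classes in increasing order of $j\in\mathbb Z$. At stage $j$, replace $H_j$ by $H_j'$, taking $\epsilon=2^{-j}$ and letting $\Gamma$ be the rest of the current set. By (3) and (4), this stage raises each $\bar u(x,\cdot)$ by at most $4\cdot2^{-j}$. For $x\in H_j$, this value is zero before stage $j$, so it ends at most $8\cdot2^{-j}\le16\sigma(x)$. Later deletions preserve the lower bounds in (4). □

### 5.2. Replacing one followee

Fix a node $o\notin X$. We say that $z$ is *closer* than $x$ if $d(z,o)<d(x,o)$. Put
$$\kappa(z\mid A)=P(z\nleftrightarrow o\mid z\nleftrightarrow A),$$
with $\kappa(z\mid A)=1$ if $z\in A$, and write $\kappa(z\mid x)$ when $A=\{x\}$. By Lemma 1(a), $\kappa$ is increasing in $A$. We have
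$$d(x,o)-d(z,o)=P(z\leftrightarrow o,\,z\nleftrightarrow x)-P(x\leftrightarrow o,\,z\nleftrightarrow x)\ge(1-2\kappa(z\mid x))\,d(x,z).\tag{5}$$
If $x\ne z$ and $x$ is not closer than $z$, the identity in (5) gives $p(o\mid x,\{z\})\le1/2$. By Lemma 1(a),
$$u(x,\Gamma+z)\le2u(x,\Gamma+o)\quad\text{for all }\Gamma\text{, whenever }x\text{ is not closer than }z.\tag{6}$$

The next lemma replaces this factor of two by a factor near one when $\kappa$ is small.

**Lemma 3** (*Random substitute*). *Let $\Gamma_0\subseteq V$ and $\rho(x)=u(x,\Gamma_0+o)$. Let $y\in X$ be such that $\rho(x)\ge\rho(y)/2$ for every candidate $x$ closer than $y$. Then there is a random candidate $z$, equal to $y$ or closer than $y$, with the following properties.*

- (a) For every $x\in X$, we have $\mathbb E\,u(x,\Gamma_0+z)\le2000\rho(x)$.
- (b) For every $x\in X$ not closer than $y$, and every set $\Gamma$,
$$\mathbb E\,u(x,\Gamma+z)\le(1+6\kappa(y\mid x))\,u(x,\Gamma+o).$$

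**Proof.** Write $v(x,z)=u(x,\Gamma_0+z)$. By (1), $v(x,z')\le v(x,z)+v(z,z')$. By (6), $v(x,z)\le2\rho(x)$ unless $x$ is closer than $z$.

*Construction.* Start from $y_0=y$. Let $m_j$ be the minimum of $\rho(x)/v(x,y_j)$ over candidates with $v(x,y_j)>0$, or $\infty$ if there are none. If $m_j>1/400$, stop and set $J=j$. Otherwise, call a candidate *eligible* if this ratio is at most $8m_j$, and let $y_{j+1}$ be a closest eligible candidate. Every eligible candidate is closer than $y_j$, so the process stops.

Let $x$ be a candidate closer than $y_{j+1}$, and let $x'$ be eligible. Then $v(x,y_j)\ge v(x',y_j)-2\rho(x')\ge v(x',y_j)/2$. Since $x$ is not eligible,
$$\rho(x)>8m_jv(x,y_j)\ge4m_jv(x',y_j).\tag{7}$$
Taking $x'=y_{j+1}$ gives $\rho(x)\ge\rho(y_{j+1})/2$. Together with the hypothesis, this shows that
$$\rho(x)\ge\rho(y_j)/2\quad\text{for all }j\le J\text{ and all candidates }x\text{ closer than }y_j.\tag{8}$$
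Taking $x'$ in (7) to be the minimizer gives $\rho(x)\ge4\rho(x')\ge2\rho(y_j)$. Consequently
$$v(x,y_{j+1})\le v(x,y_j)+2\rho(y_j)\le\frac{\rho(x)}{8m_j}+\rho(x)\le\frac{\rho(x)}{4m_j}.$$
The final bound also holds for candidates not closer than $y_{j+1}$, by (6). We conclude that
$$\rho(y_{j+2})\ge2\rho(y_j),\qquad m_{j+1}\ge4m_j,\qquad\sum_{j<J}m_j\le\frac1{300}.\tag{9}$$
Let $z=y_j$ with probability $128m_j$ for each $j<J$, and let $z=y_J$ otherwise.

*Proof of (a).* Let $k$ be the largest $j<J$ such that $x$ is closer than $y_j$, if there is one. Put $t_j=m_jv(x,y_j)$. Then $t_k\le\rho(x)$, and for $j<k$,
$$t_j\le m_jv(x,y_{j+1})+m_jv(y_{j+1},y_j)\le t_{j+1}/4+\rho(y_{j+1}).$$
By (8) and (9), $\sum_{j\le k}\rho(y_j)\le8\rho(x)$. Hence $\sum_{j\le k}t_j\le12\rho(x)$. Every other value of $z$ has $v(x,z)\le400\rho(x)$, by (6) or the stopping rule. Thus $\mathbb E\,v(x,z)\le(128\cdot12+400)\rho(x)$.

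*Proof of (b).* Write $\kappa=\kappa(y\mid x)$ and $U=u(x,\Gamma+o)$. We may assume $x\notin\Gamma$. By (6), $u(x,\Gamma+y_j)\le2U$ for all $j$, so we may also assume $\kappa\le1/4$. Then (5) gives
$$d(x,y_j)\ge d(x,o)-d(y,o)\ge d(x,y)/2>0.\tag{10}$$
Define
$$\mathcal E_j=\bigcup_{i\le j}\{x\nleftrightarrow\Gamma+y_i,\ y_i\nleftrightarrow o\},\qquad e_j=P(\mathcal E_j),\qquad g_j=P(x\leftrightarrow y_j,\ x\nleftrightarrow\Gamma+o).$$
Here $e_j$ bounds the loss from replacing $o$ by $y_j$, and $g_j$ is the gain:
$$u(x,\Gamma+y_j)\le U+e_j-g_j.\tag{11}$$
Lemma 1(c) gives $e_0\le\kappa\,u(x,\Gamma+y)\le2\kappa U$.

Fix $j<J$, and write $s=y_{j+1}$ and $A=\{y,y_j\}$. By (1), (6) and (8),
$$u(s,\Gamma_0\cup A)\ge v(s,y_j)-2\rho(y)\ge v(s,y_j)-4\rho(s)\ge v(s,y_j)/2.$$
Hence $\kappa(s\mid A)\le\kappa(s\mid\Gamma_0\cup A)\le16m_j$. Moreover,
$$\mathcal E_{j+1}\setminus\mathcal E_j\subseteq\mathcal H:=\{x\nleftrightarrow\Gamma,\ s\nleftrightarrow A+x+o\}.$$

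- **Case 1:** $p(x\mid s,A)\le1/2$. Then $\kappa(s\mid A+x)\le32m_j\le1/2$. By Lemma 1(c), this bound persists after conditioning on $x\nleftrightarrow\Gamma$. Therefore
$$P(\mathcal H)\le64m_j\,P(s\leftrightarrow o,\ s\nleftrightarrow A+x,\ x\nleftrightarrow\Gamma)\le64m_j\,P(x\nleftrightarrow\Gamma+o,\ y_j\nleftrightarrow o)\le64m_j(g_j+e_j).$$

- **Case 2:** $p(x\mid s,A)>1/2$. Given $s\nleftrightarrow A$, both $x$ and $o$ lie in $C(s)$ with probability at least $1/4$. With (10), this gives
$$u(s,A)\le4P(x\leftrightarrow o,\ x\nleftrightarrow y)\le4\kappa\,d(x,y)\le8\kappa\,d(x,s).$$
By Lemma 1(c),
$$P(\mathcal H)\le u(x,\Gamma+s)\,\frac{u(s,A+o)}{d(x,s)}\le2U\cdot16m_j\cdot8\kappa.$$

In both cases,
$$e_{j+1}\le(1+64m_j)e_j+64m_jg_j+256m_j\kappa U.$$
By (9), $\prod_{j<J}(1+64m_j)\le2$, so $e_J\le6\kappa U+128\sum_{j<J}m_jg_j$. Now average (11) over $z$, using $e_j\le e_J$. The gains cancel the last sum, which proves (b). □

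### 5.3. Freeing part of the budget

Fix a followee set $O$ disjoint from $X$, and write $\phi=\Phi(O)>0$. For $o\in O$ and $A\subseteq X$, define
$$c_o(A)=\sum_{x\in X}\mu(x)\big[u(x,(O-o)\cup A)-2u(x,O)\big]^+.$$
This measures the cost of giving up $o$ when $A$ is also followed. It is decreasing in $A$. By (6), only candidates closer to $o$ than every member of $A$ contribute to it.

Call an integer $M\ge1$ *feasible* if there are $D\subseteq O$ and $Z\subseteq X$ with
$$|D|=3M,\qquad|Z|\le2M,\qquad c_o(Z)\le\phi/M\quad(o\in D).$$
From now on, $M$ is the largest feasible integer, and $D,Z$ are corresponding sets. If no integer is feasible, let $M=0$ and $D=Z=\emptyset$.

**Lemma 4** (*Spare budget*). *There is $Q\subseteq X$ with $|Q|\le8M/3$ such that $O'=(O\setminus D)\cup Q$ satisfies $\Phi(O')\le5760\phi$.*

**Proof.** If $M=0$, take $Q=\emptyset$. Otherwise, obtain $Q$ from Lemma 2 with $X'=X$, $Y=O\setminus D$ and
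$$\sigma(x)=72\max\Big\{u(x,O),\ \max_{o\in D}u(x,(O-o)\cup Z)\Big\}.$$
Since $\sum_x\mu(x)\sigma(x)\le72(2\phi+3\phi)$, the bound on $\Phi(O')$ follows.

Fix $x\in Q$. For $a\in D\cup Z$, put $p_a=p(a\mid x,O'-x)$, and let $a^*$ maximize $p_a$. The set $(O\cup Z)-a^*$ contains either $O$ or $(O-o)\cup Z$ for some $o\in D$. Since $u(x,O'-x)>\sigma(x)$, Lemma 1(b) gives
$$\prod_{a\ne a^*}(1-p_a)\le1/72.$$
Put $s=\sum_{a\ne a^*}p_a$ and $t=1-p_{a^*}$. The last display implies $s\ge71/72$.

We claim that $\sum_ap_a=s+1-t\ge15/8$. This is clear if $t=0$ or $s>1+t$. Otherwise, concavity of $\ln(1-p)$ gives
$$\frac1{72}\ge t^{s/(1-t)}\ge t\cdot t^{2t/(1-t)}\ge te^{-2}.$$
Thus $t\le8/72$, which proves the claim.

Summing over $x\in Q$ and using Lemma 1(a,d), we get $\frac{15}8|Q|\le|D|+|Z|\le5M$. □

We have freed at least $M/3$ places in the budget. The maximality of $M$ now limits how much the followees can overlap. Put
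$$L=6(M+1),\qquad\lambda=\frac{\phi}{2L},\qquad P_o(A)=\{x\in X:c_o(A+x)\le2\lambda\}.$$

**Lemma 5** (*Disjoint regions*). *Let $A\subseteq X$ and $|A|\le L/2$. After excluding fewer than $3L$ members of $O$, all remaining $o$ have $c_o(A)>2\lambda$, and their sets $P_o(A)$ are pairwise disjoint.*

**Proof.** Since $L$ is not feasible, no set $A'$ of at most $2L$ candidates has $c_o(A')\le2\lambda$ for $3L$ different followees $o$.

Among the followees with $c_o(A)>2\lambda$, take a maximal family of disjoint pairs whose sets $P_o(A)$ intersect. Choose one common candidate for each pair. There are fewer than $3L/2$ pairs, since otherwise $A$ together with $3L/2$ chosen candidates would be a forbidden set $A'$.

Now let $A'$ consist of $A$ and all chosen candidates, so $|A'|\le2L$. Exclude the followees with $c_o(A')\le2\lambda$. There are fewer than $3L$ of them, and they include all paired followees and all those with $c_o(A)\le2\lambda$. □

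### 5.4. Replacing all remaining followees

Write $\rho(x)=u(x,O')$, and put $\Gamma_o=O'-o$ for $o\in O\setminus D$. By Lemma 4,
$$\frac1\lambda\sum_x\mu(x)\rho(x)\le11520L.\tag{12}$$
Whenever a followee $o$ is under discussion, "closer" and $\kappa$ refer to that followee.

Apply Lemma 5 with $A=Q$, and consider $o\in O\setminus D$ that is not excluded. Let $A_o=\{x^*\}$, where $x^*$ is a closest candidate with $c_o(Q+x^*)>\lambda$. If there is no such candidate, let $A_o=\emptyset$. In both cases $c_o(Q\cup A_o)>\lambda$, and every candidate contributing to this cost lies in $P_o(Q)$. Since $\Gamma_o\subseteq(O-o)\cup Q$,
$$\sum_{x\in P_o(Q)}\mu(x)\,u(x,\Gamma_o\cup A_o)>\lambda.$$
Let the *anchor* $y_o$ attain
$$\epsilon_o=\min_{x\in X}\frac{\rho(x)}{u(x,\Gamma_o\cup A_o)},$$
where the minimum is over positive denominators. Then $\epsilon_o\le\lambda^{-1}\sum_{x\in P_o(Q)}\mu(x)\rho(x)$. Disjointness and (12) give $\sum_o\epsilon_o\le11520L$.

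Call $o\in O\setminus D$ *regular* if it is not excluded and $\epsilon_o\le1/8$. All but $O(L)$ members of $O\setminus D$ are regular. A regular followee has two useful properties.

First, if $A_o=\{x^*\}$, then $y_o$ is closer than $x^*$, by (6). Hence in both cases
$$c_o(Q+y_o)\le\lambda,\tag{13}$$
and all candidates closer than $y_o$ lie in $P_o(Q)$. We say that $o$ *owns* these candidates. By disjointness, each candidate has at most one owner.

Second, put $w_o=u(y_o,\Gamma_o\cup A_o)=\rho(y_o)/\epsilon_o$. If $x$ is closer than $y_o$, then (1) and (6) give $u(x,\Gamma_o\cup A_o)\ge w_o-2\rho(y_o)\ge w_o/2$. By the minimality of $\epsilon_o$, it follows that $\rho(x)\ge\rho(y_o)/2$.

We can therefore choose substitutes $z_o\in X$, independently for all $o\in O\setminus D$, as follows.

- If $o$ is regular, draw $z_o$ from Lemma 3 with $\Gamma_0=\Gamma_o$ and $y=y_o$.
- Otherwise, let $z_o$ be a candidate closest to $o$. Such a followee owns no candidates.

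For $R\subseteq X$ and $x\in R$, define the *loss* $\ell(o,x)$ to be zero if $o$ owns $x$. Otherwise, let it be the least $\ell\ge0$ such that
$$\mathbb E\,u(x,\Gamma+z_o)\le(1+\ell)\,u(x,\Gamma+o)\quad\text{for all }\Gamma\supseteq R-x.\tag{14}$$

**Lemma 6** (*Total loss*). *There is an absolute constant $C_1$ such that, whenever $|R|\le M/3+1$,*
$$\sum_{o\in O\setminus D}\ \sum_{x\in R}\ell(o,x)\le C_1(M+1).$$

**Proof.** We consider only pairs in which $o$ does not own $x$, and only sets $\Gamma\supseteq R-x$ with $x\notin\Gamma$. Abbreviate $p_x(a)=p(a\mid x,R-x)$.

*A bound for every followee.* For every value $z$ of $z_o$, the ratio $u(x,\Gamma+z)/u(x,\Gamma+o)$ is at most $2$ by (6). It is also at most $1/(1-p_x(o))$ by Lemma 1(a). Thus
$$\frac{u(x,\Gamma+z)}{u(x,\Gamma+o)}\le1+2p_x(o).\tag{15}$$
Lemma 1(d) gives $\sum_x\ell(o,x)\le2$. We may therefore disregard any $O(L)$ followees.

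*A second anchor.* Apply Lemma 5 to $A=Q\cup R$, which has size at most $3M+1\le L/2$. Let $o$ be regular and not excluded. Order the candidates by increasing distance from $o$. Let $I$ be the shortest initial segment that contributes more than $2\lambda$ to $c_o(A)$. Adding a member $x$ of $I$ to $A$ removes the contributions of $x$ and all later candidates, so $I\subseteq P_o(A)$.

Put $q(x)=P(x\leftrightarrow y_o,\ x\nleftrightarrow\Gamma_o\cup R)$. Then
$$u(x,(O-o)\cup A)\le u(x,(O-o)\cup Q+y_o)+q(x).$$
With (13), this gives $\sum_{x\in I}\mu(x)q(x)>\lambda$. Choose $y'_o\in I$ to minimize $\rho(x)/q(x)$ over positive denominators, and call the minimum $\epsilon'_o$. Disjointness and (12) give $\sum_o\epsilon'_o\le11520L$.

Disregard the $O(L)$ followees that are irregular, are excluded here, or have $\epsilon_o'>1/8$. It suffices to show that every remaining followee satisfies
$$\sum_{x\in R}\ell(o,x)=O(\epsilon_o+\epsilon_o').\tag{16}$$
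Fix such an $o$, and drop the subscript from $y_o,y'_o,\epsilon_o,\epsilon'_o,w_o$. Both $u(y,\Gamma_o\cup R)$ and $u(y',\Gamma_o\cup R)$ are at least $q(y')>0$. In particular, $y,y'\notin R$ and $\kappa(y'\mid R)\le\epsilon'$.

*A bound for each $x\in R$.* We claim that $\kappa(y\mid x)\le4(\epsilon+\epsilon')$.

If $\rho(y')\ge\rho(y)/2$, then $\kappa(y\mid x)\le\rho(y)/q(y')\le2\epsilon'$. Otherwise, $u(y',\Gamma_o\cup A_o)\le\rho(y')/\epsilon<w/2$. By (1), $u(y,\Gamma_o\cup A_o+y')\ge w/2$, and so $\kappa(y\mid y')\le2\epsilon$. Put $\theta=\max\{2\epsilon,\epsilon'\}\le1/4$. Then (1) and (5) give
$$u(y,\{x,o\})\le u(y,\{y',o\})+u(y',\{x,o\})\le\theta\big(d(y,y')+d(y',x)\big)\le2\theta\big(d(x,o)-d(y,o)\big)\le2\theta\,d(x,y).$$
This proves the claim. By Lemma 3(b),
$$\ell(o,x)\le24(\epsilon+\epsilon').\tag{17}$$

*Summing over $R$.* By Lemma 1(d), at most four members of $R$ have $p_x(o)>1/2$ or $p_x(y')>1/4$. We use (17) for those. For the others, define
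$$\psi(z)=1-p(z\mid y',R).$$
Lemma 1(a) gives $\psi(z)\le u(y',\Gamma_o+z)/q(y')$. Hence $\mathbb E\psi(z_o)\le2000\epsilon'$ by Lemma 3(a).

Fix a value $z$ of $z_o$. If $\psi(z)>1/4$, the ratio in (15) is at most $1+8\psi(z)p_x(o)$.

Suppose instead that $\psi(z)\le1/4$, so that $z\notin R$. Lemma 1(d), applied to $R+y'$, gives
$$p_x(z)\le p_x(y')+p(z\mid x,R-x+y')\le1/4+\psi(z)\le1/2.$$
Fact 1 for the cluster of $y'$, together with Lemma 1(a), gives
$$P(x\leftrightarrow y',\ x\nleftrightarrow R-x+z)\le\psi(z)\,P(x\leftrightarrow y',\ x\nleftrightarrow R-x).$$
These two bounds imply $p(y'\mid x,R-x+z)\le2\psi(z)p_x(y')$. Since $u(x,\Gamma)\le2u(x,\Gamma+o)$, Lemma 1(a) now yields
$$\begin{aligned}u(x,\Gamma+z)-u(x,\Gamma+o)&\le P(x\leftrightarrow o,\ x\nleftrightarrow\Gamma+y')+P(x\leftrightarrow y',\ x\nleftrightarrow\Gamma+z)\\&\le2u(x,\Gamma+o)\big[p(o\mid x,R-x+y')+2\psi(z)p_x(y')\big].\end{aligned}$$

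Combining the two cases and averaging over $z_o$, we obtain
$$\ell(o,x)\le2p(o\mid x,R-x+y')+2000\epsilon'\big(8p_x(o)+4p_x(y')\big).$$
Lemma 1(d) for $R+y'$ gives $\sum_xp(o\mid x,R-x+y')\le\kappa(y'\mid R)\le\epsilon'$. The same lemma for $R$ bounds the other two sums by one. This proves (16). □

### 5.5. Solution quality of the candidate set

**Theorem 1** (*Candidates suffice*). *There is an absolute constant $C\ge1$ with the following property. Let $G$ be any finite undirected graph with independent live edges, let $\mu$ be a distribution on $X\subseteq V$, and let $O\subseteq V$. Then some $T\subseteq X$ satisfies*
$$|T|\le|O|\qquad\text{and}\qquad\Phi(T)\le C\,\Phi(O).$$

**Proof.** We may assume that all edge probabilities are below one and that $O\cap X=\emptyset$. Indeed, replace each $o\in O$ by a new pendant neighbour of $o$, attached with probability one, and then multiply all edge probabilities by $1-t$. There are finitely many choices of $T$, so the conclusion passes to the limit $t\to0$.

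Use the construction of Sections 5.3 and 5.4, and let
$$Y=Q\cup\{z_o:o\in O\setminus D\},\qquad K=2000e^{3C_1}.$$
Apply Lemma 2 to this random set $Y$, with $X'=X\setminus Q$ and $\sigma=K\rho$. Call the resulting set $R^*$.

We claim that $|R^*|\le M/3$. Otherwise, choose $R\subseteq R^*$ of size $\lfloor M/3\rfloor+1\ge(M+1)/3$. By Lemma 6, some $x\in R$ has $\sum_o\ell(o,x)\le3C_1$.

In $\mathbb E\,u(x,Y\cup(R-x))$, replace $z_o$ by $o$, one followee at a time, for every $o$ that does not own $x$. The substitutes are independent, so (14) applies after conditioning on the other substitutes. These replacements cost a total factor of at most $\prod_o(1+\ell(o,x))\le e^{3C_1}$. Next remove $R-x$, which can only increase the miss probability.

If $x$ has no owner, what remains is $\rho(x)$. If its owner is $o$, what remains is $\mathbb E\,u(x,\Gamma_o+z_o)\le2000\rho(x)$, by Lemma 3(a). Therefore
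$$\bar u(x,R^*-x)\le\bar u(x,R-x)\le K\rho(x),$$
contrary to Lemma 2. This proves the claim.

Every outcome of $T=Y\cup R^*$ is a subset of $X$ with
$$|T|\le(|O|-3M)+\frac{8M}3+\frac M3=|O|.$$
By Lemmas 2 and 4, $\mathbb E\,\Phi(T)\le16K\,\Phi(O')\le92160K\phi$. Some outcome is at least as good as the mean. □

By the minimax theorem, Theorem 1 has a form that does not mention $\mu$. There is a random set $T\subseteq X$ with $|T|\le|O|$ such that $\mathbb E\,u(x,T)\le C\,u(x,O)$ for every $x\in X$ simultaneously.

## 6. Quantifying the query and computational costs

We now apply Theorem 1 to a random sample. We then examine how far the resulting guarantee can be improved.

### 6.1. A sufficient sample size

**Theorem 2** (*Solution quality of Algorithm 1*). *In the setting of Definition 1, on any undirected IC network, Algorithm 1 returns at most $B$ users with miss rate at most $32C\delta$, with probability at least $1-\delta^B$. It makes $O(B\delta^{-1}\log(1/\delta))$ queries and runs in time $(2/\delta)^{O(B)}$.*

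**Proof.** Let $x_1,\dots,x_N$ be the sample, and put $\Phi_1(S)=N^{-1}\sum_iu(x_i,S)$. Let $\Phi_2(S)$ be the fraction of recorded cascades that $S$ misses. For an index set $I$ of size at most $B$, write $S_I=\{x_i:i\in I\}$. There are at most $(eN/B)^B\le(2/\delta)^{7B}$ such index sets, which gives the running time.

Condition on the samples indexed by $I$. The remaining values $u(x_i,S_I)$ are at least $N/2$ independent variables in $[0,1]$, each with mean $\Phi(S_I)$. The history is independent of the whole sample. By Chernoff's bound and a union bound,
$$\Phi(S_I)\le\max\{\delta,4\Phi_1(S_I)\}\quad\text{and}\quad\Phi(S_I)\le\max\{\delta,2\Phi_2(S_I)\}\quad\text{for all }I,\tag{18}$$
except with probability $2(2/\delta)^{7B}e^{-N\delta/16}\le2(\delta/2)^{5B}$.

Let $O$ have size at most $B$ and miss rate at most $\delta$. Except with probability $e^{-N\delta/3}$, we have $\Phi_1(O)\le2\delta$. Theorem 1, applied to the empirical distribution of the sample, then gives a set $T=S_I$ with $\Phi_1(T)\le2C\delta$. By (18), $\Phi(T)\le8C\delta$.

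The set $T$ does not depend on the history. Hence $\Phi_2(T)\le16C\delta$, except with a further probability $e^{-N\delta/3}$. The output $S$ has $\Phi_2(S)\le\Phi_2(T)$, so (18) gives $\Phi(S)\le32C\delta$. The failure probabilities add up to less than $\delta^B$. □

For uniform $\mu$, this is also a statement about influence. If some $B$ seeds reach a $1-\delta$ fraction of an undirected network in expectation, then with high probability $B$ of the sampled users reach a $1-O(\delta)$ fraction.

### 6.2. Limits on any third party

**Theorem 3** (*Query lower bounds*). *Let $\mu$ be uniform and let user IDs be assigned by a uniformly random permutation. Consider any adaptive algorithm using the queries of Definition 1, with a history of any length.*

- (a) Let $B\ge2$ and $\delta\le1/10$. There are arbitrarily large networks with optimal miss rate zero on which reaching miss rate at most $\delta$, with probability at least $1/2$, requires at least $(B-1)/(16\delta)-B$ queries.
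- (b) Let $B=1$ and fix $\delta$. There are networks with optimal miss rate at most $\delta$ on which $o(n)$ queries give miss rate at least $2\delta-\delta^2-o(1)$, with probability $1-o(1)$.

**Proof.** Count the returned users as additional queries. Given the earlier answers and the positions of the users already queried, each new ID is uniform among the remaining users.

For (a), take $B-1$ small components of $\lceil4\delta n/(B-1)\rceil$ users each, and one component containing everyone else. All edges are live with probability one. A successful algorithm must find users in at least three quarters of the small components. Suppose it makes at most $q$ queries, where $q$ is below the stated bound. For large $n$, the expected number of users found in small components is at most $6\delta(q+B)<3(B-1)/8$. By Markov's inequality, the success probability is below $1/2$.

For (b), take a star whose edges fail with probability $\delta$. The centre has miss rate at most $\delta$, but it is found with probability $o(1)$. A leaf has miss rate $1-(1-\delta)^2-o(1)$. □

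### 6.3. A limit on computational efficiency

**Theorem 4** (*Hardness*). *Suppose that $G$, the edge probabilities and an arbitrary source distribution $\mu$ are given explicitly in binary. Unless P = NP, no polynomial-time algorithm finds at most $B$ users whose miss rate is within a constant factor of the optimum.*

**Proof.** We reduce from set cover, which has no constant-factor approximation unless P = NP [24]. Let $\mathcal U$ be the elements and $\mathcal S$ the sets, and put $W=2|\mathcal U|+2$. Create two nodes $h,g$, a node for each element $e$, and three nodes $v,z_v,t_v$ for each set $v$. With $\deg(e)$ denoting the number of sets containing $e$, assign capacities as follows.

| Edge | $he$ | $ev$ (if $e\in v$) | $eg$ | $hv$ | $vg$ | $vz_v$ | $z_vt_v$ |
|---|---|---|---|---|---|---|---|
| Capacity | $2$ | $1$ | $\deg(e)$ | $\lvert v\rvert+W+1$ | $W$ | $W$ | $1$ |

An edge of capacity $c$ fails with probability $\epsilon^c$, where $\epsilon=(n2^n)^{-2}$. If the minimum cut between $x\notin S$ and $S$ has capacity $c$, then $\epsilon^c\le u(x,S)\le2^n\epsilon^c$.

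Let $B=|\mathcal S|+1$. For $I\subseteq\mathcal S$, put $S_I=\{g\}\cup\{z_v:v\in I\}\cup\{t_v:v\notin I\}$. Consider a cut between $h$ and $S_I$, and let $a_e,a_v\in\{0,1\}$ indicate the side of $h$. After placing the nodes $z_v,t_v$ optimally, its capacity is
$$c_0+2\sum_e(1-a_e)+2\sum_v\sum_{e\in v}a_e(1-a_v)+(W-1)\sum_{v\in I}a_v,\qquad c_0=\sum_v(|v|+W+1).$$
The minimum is $c_0$ plus twice the number of elements covered by $I$.

Let $c_g$ be the total capacity at $g$. Give $t_v$, $z_v$, $h$ and $g$ the respective weights
$$\epsilon^{-1},\qquad\epsilon^{-W-1/2},\qquad\epsilon^{-c_0-2|\mathcal U|+1/2},\qquad\epsilon^{-c_g-1/2},$$
and give all other nodes weight zero. Let $\mu$ be proportional to these weights, and call the unnormalized miss rate the *cost*. The instance has polynomial length.

If $I$ is a cover, the nodes $t_v$ contribute exactly $|I|$ to the cost of $S_I$. Every other node contributes at most $2^n\epsilon^{1/2}=1/n$. The cost is thus at most $|I|+1$.

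Conversely, consider a set of at most $B$ nodes with cost below $\epsilon^{-1/2}=n2^n$. It must contain $g$ and one of $z_v,t_v$ for each $v$, so it equals some $S_I$. The weight of $h$ forces $I$ to be a cover, and the cost is at least $|I|$. For large $n$, an $\alpha$-approximation of the miss rate therefore gives a $2\alpha$-approximation of set cover. □

## 7. Summary and discussion

We have determined, up to a constant factor, what the sampling step of Zhao et al. costs in miss rate under undirected independent cascades. A sample whose size depends only on $B$ and $\delta$ competes with the entire network, with the same budget. No assumption on degrees, expansion or edge probabilities is needed. The examples of Section 4.2 show that symmetry and independence cannot simply be dropped.

The result has several limitations. Our constant $C$ is far too large for practical use, while Theorem 3(b) forces only a factor approaching two. The objective counts all cascades equally and ignores time delay, both of which the reward in [1] takes into account. The guarantee is informative only when the optimal miss rate is small.

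Finally, Step 2 is exponential in $B$. Theorem 4 rules out time polynomial in the input length for general $\mu$, but its instances have exponentially small miss rates. Whether a constant factor can be reached with exactly $B$ followees in time polynomial in $B/\delta$ is not settled here.

## Appendix A. Notations

| Sign | Description |
|---|---|
| $C(x)$ | Nodes joined to $x$ by live paths |
| $u(x,A)$, $\Phi(A)$ | Miss probability for source $x$, and its average under $\mu$ |
| $p(a\mid x,A)$ | Probability that $x$ reaches $a$, given that it misses $A$ |
| $d(x,y)$ | Probability that $x$ and $y$ are not joined |
| $\kappa(z\mid A)$ | Probability that $z$ misses the followee $o$, given that it misses $A$ |
| $X$, $O$ | Candidates, and the followee set to be replaced |
| $D$, $Q$, $O'$ | Followees given up, their replacements, and $(O\setminus D)\cup Q$ |
| $y_o$, $z_o$ | Anchor and random substitute of $o$ |
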